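# The order of the subspaces in the method of cyclic projections: sharp bounds for angles and rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Borwein, and Lewis bounded the rate of cyclic projections onto $N$ closed subspaces of a Hilbert space by the cosine of an angle. Both the angle and the exact rate may depend on the order of the subspaces. We determine how strongly, for $N\ge3$.

Reordering multiplies the sine of the angle by at most $\cot(\pi/2N)$. This constant is optimal for even $N$, and its square is within $2/N$ of optimal for odd $N$. For $N=3$ the optimal constant is the golden ratio.

In contrast, the $(N-1)!/2$ inequivalent cyclic orders can be given arbitrary rates in $[0,1)$ in a Euclidean space of sufficiently large dimension. If one subspace has dimension at most $n$, then reordering multiplies the distance of the rate from $1$ by at most $3N^2n^{1-2/N}$. The exponent is optimal for every $N\ge4$ and every two inequivalent orders. For every $N\ge3$, the same exponent gives the largest possible gap between the angle bound and the exact rate.

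## 1. The problem

**1.1. Introduction and formulation.** To run the method of cyclic projections, one must first decide in which order to visit the constraints. In computed tomography this decision has long been known to affect the speed of the method [10]. For affine constraints, the speed is controlled by the following result.

FACT 1.1.1. (Bauschke, Borwein, and Lewis [3, Theorems 3.7.4 and 5.7.8, Fact 5.7.4]) Let $L_1,\dots,L_N$ be closed subspaces of a Hilbert space, with projections $P_1,\dots,P_N$ and intersection $L$. Put $T=P_N\cdots P_1P_{L^\perp}$, and define the *angle* $\gamma\in[0,\pi/2]$ of the tuple by $\cos\gamma=\|T\|$. Then $\gamma>0$ exactly when $L_1^\perp+\cdots+L_N^\perp$ is closed. In that case, for arbitrary translates $C_i$ of $L_i$, the iterates of $P_{C_N}\cdots P_{C_1}$ converge from every starting point, and each sweep multiplies the error by $T$.

Thus the positivity of the angle does not depend on the order. Its value does, although it is unchanged by reversal [3, Remarks 3.7.6]. This leaves three questions.

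1. By how much can reordering change the angle?
2. By how much can it change the exact rate of convergence?
3. How far can the bound $\cos\gamma$ be from the exact rate, and does it at least identify the best order?

SETTING. From now on, $H$ is a real Hilbert space, $N\ge3$, and $L_i,P_i,L$ are as above. An *order* is a permutation $\sigma$ of $\{1,\dots,N\}$. Its *angle* $\gamma_\sigma$ and its *rate* $\rho_\sigma$ are given by

$$\boxed{T_\sigma:=P_{\sigma(N)}\cdots P_{\sigma(1)}P_{L^\perp},\qquad \cos\gamma_\sigma:=\|T_\sigma\|,\qquad \rho_\sigma:=\lim_k\|T_\sigma^k\|^{1/k}.}$$

So $\rho_\sigma$ is the exact asymptotic rate in the worst case over starting points, and $\rho_\sigma\le\cos\gamma_\sigma$.

Two orders are *equivalent* if they differ by a cyclic shift and possibly a reversal. This means that they have the same $N$ unordered pairs of cyclic neighbours. There are $(N-1)!/2$ equivalence classes. Equivalent orders have the same rate, because $AB$, $BA$, and $(AB)^*$ have the same spectral radius. We abbreviate

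$$\boxed{\theta:=\frac{\pi}{2N},\qquad \mu:=4\sin^2\theta,\qquad \alpha:=1-\frac2N.}$$

OVERVIEW. Section 2 collects tools. In Section 3 we compare angles and rates with a quantity that does not depend on the order. Section 4 constructs a Gram matrix from the conformal map of the disc onto a regular $N$-gon. The main results are in Section 5:

- *Angles* (Theorem 5.1.1). We always have $\sin\gamma_\sigma\le\cot\theta\,\sin\gamma_\tau$. The constant is optimal for even $N$. For $N=3$ the optimal constant is $(1+\sqrt5)/2$. For odd $N\ge5$ we determine its square up to an error smaller than $2/N$.
- *Rates under a dimension bound* (Theorems 5.2.1 and 5.2.2). If $n\geq1$ and some $L_i\cap L^\perp$ has dimension at most $n$, then
$$1-\rho_\tau\le3N^2n^{\alpha}(1-\cos\gamma_\sigma)\le3N^2n^{\alpha}(1-\rho_\sigma).$$
Up to a factor depending only on $N$, the first inequality is optimal for all $\sigma,\tau$. So is the inequality between the outer terms, whenever $\sigma$ and $\tau$ are inequivalent.
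- *Rates in general* (Theorem 5.3.1). If the dimension is unrestricted, then the rates of the equivalence classes can be prescribed arbitrarily in $[0,1)$. At the same time, the angles of the $N!/2$ orders modulo reversal can be ranked in any way.

**1.2. Earlier work and notation.** For two subspaces the order is irrelevant and the rate equals $\cos^2\gamma$ (Kayalar and Weinert [11]). Bounds for more subspaces were studied by Deutsch and Hundal [7] and by Badea, Grivaux, and Müller [2]. The latter authors use a generalized Friedrichs number, which carries the same information as

$$\boxed{\lambda:=\inf\Big\{\sum_{i=1}^Nd^2(x,L_i):x\in L^\perp,\ \|x\|=1\Big\}.}$$

The estimates closest to Question 1 come from quantum information theory. Gao's union bound [9] gives $\sin^2\gamma_\sigma\le4\lambda$; O'Donnell and Venkateswaran [14] refined it, with the same leading constant. The detectability lemma of Anshu, Arad, and Vidick [1] gives $\tan^2\gamma_\tau\ge\lambda/(N-1)^2$. Together these yield
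$$\sin\gamma_\sigma\le2(N-1)\tan\gamma_\tau .$$
A bound linear in $N$ was therefore available. We find the optimal leading constants in both comparisons with $\lambda$.

For hyperplanes, the effect of the order has been studied mainly through comparisons with randomized methods; see Oswald and Zhou [15] and Sun and Ye [16]. The gap of order $N^2$ in [16] comes from a growing number of constraints. Our results on rates concern a fixed number of subspaces, where the gap comes from nonnormality. We are not aware of an earlier determination of its size.

NOTATION. Each $P_i$ acts on $L^\perp$ as the projection onto $L_i\cap L^\perp$. Discarding the trivial case $L=H$ and passing to $L^\perp$, we assume in all proofs that $L=\{0\}\ne H$. We write $A_i:=I-P_i$, and we omit the subscript for the natural order $(1,\dots,N)$. If $x_j=P_jx_{j-1}$ for $1\le j\le N$, then Pythagoras' theorem gives

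$$\|x_0\|^2-\|x_N\|^2=\sum_{j=1}^N\|x_{j-1}-x_j\|^2.\tag{1}$$

## 2. A toolbox

**2.1. Closed polygons.** We need two discrete Wirtinger inequalities. The second follows from its scalar version by taking coordinates.

FACT 2.1.1. (Fan, Taussky, and Todd [8])

(i) If $r_0,\dots,r_N$ are real and $r_0=r_N=0$, then $\sum_{j=1}^N(r_j-r_{j-1})^2\ge\mu\sum_jr_j^2$.

(ii) If $y_1,\dots,y_N\in H$ have mean $\bar y$, then $\sum_{j=2}^N\|y_j-y_{j-1}\|^2\ge\mu\sum_j\|y_j-\bar y\|^2$.

PROPOSITION 2.1.2. Let $V_0,\dots,V_N\in H$ satisfy $V_0=V_N=0$, and put $e_j:=V_j-V_{j-1}$. Suppose $u_1,\dots,u_N\in H$ satisfy $\langle u_j,e_j\rangle=\langle V_j,e_j\rangle$ for every $j$. Then
$$\sum_j\|e_j\|^2\le4\cos^2\theta\sum_j\|u_j\|^2.$$

PROOF. Let $r_j:=\|V_j\|$. The hypothesis gives
$$\langle2u_j-e_j,e_j\rangle=r_j^2-r_{j-1}^2.$$
Since $\|e_j\|\le r_j+r_{j-1}$, it follows that $\|2u_j-e_j\|\ge|r_j-r_{j-1}|$. Now expand $\|(2u_j-e_j)+e_j\|^2$ and sum over $j$. The mixed terms telescope to $0$, so
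$$4\sum_j\|u_j\|^2\ge\sum_j(r_j-r_{j-1})^2+\sum_j\|e_j\|^2.$$
Also $4\sum r_j^2=\sum(r_j-r_{j-1})^2+\sum(r_j+r_{j-1})^2$. Hence Fact 2.1.1.(i) implies
$$\sum_j(r_j-r_{j-1})^2\ge\tan^2\theta\sum_j(r_j+r_{j-1})^2\ge\tan^2\theta\sum_j\|e_j\|^2.$$
The last two displays give the result. □

**2.2. Sectorial matrices.** The *numerical range* of a complex square matrix $M$ is $\{\langle Mx,x\rangle:\|x\|=1\}$. Let
$$S_\alpha:=\{0\}\cup\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|\le\alpha\pi/2\}.$$

FACT 2.2.1. (Crouzeix and Palencia [4]) If $g$ is holomorphic near the numerical range of $M$ and $|g|\le c$ on that set, then $\|g(M)\|\le(1+\sqrt2)c$.

PROPOSITION 2.2.2. Suppose the $n\times n$ matrix $M$ has numerical range in $S_\alpha$, and all its eigenvalues have modulus at least $\delta>0$. Then $\|M^{-1}\|\le5n^\alpha/\delta$.

PROOF. Replacing $M$ by $M+\varepsilon I$ and letting $\varepsilon\downarrow0$, we may assume that the numerical range lies in the interior of $S_\alpha$. The map $\zeta\mapsto\zeta^{1/\alpha}$ takes this interior onto the open right halfplane. Let $\eta_1,\dots,\eta_n$ be the images of the eigenvalues, counted with multiplicity, and put
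$$b_k(\eta):=\frac{1-\eta/\eta_k}{1+\eta/\bar\eta_k},\qquad B(\zeta):=\prod_{k=1}^nb_k(\zeta^{1/\alpha}).$$
For $\operatorname{Re}\eta>0$ we have $|b_k(\eta)|\le1$ and
$$|1-b_k(\eta)|=\frac{2|\eta|\operatorname{Re}\eta_k}{|\eta_k|\,|\eta+\bar\eta_k|}\le\frac{2|\eta|}{\delta^{1/\alpha}}.$$
Consequently,
$$|1-B(\zeta)|\le2\min\{1,\,n(|\zeta|/\delta)^{1/\alpha}\}\le2n^\alpha|\zeta|/\delta.$$
The characteristic polynomial of $M$ divides $B$, so $B(M)=0$. Thus $g(\zeta):=(1-B(\zeta))/\zeta$ satisfies $g(M)=M^{-1}$ and $|g|\le2n^\alpha/\delta$. Apply Fact 2.2.1. □

REMARK 2.2.3. Estimating an inverse by interpolation on the spectrum is a known device; see Nikolski [13]. Davies and Simon [5] obtained sharp dimension-dependent resolvent bounds for contractions.

**2.3. Building tuples.** A *Euclidean tuple* is an $N$-tuple of subspaces of a finite-dimensional space with intersection $\{0\}$. By (1) and compactness, the condition on the intersection is equivalent to $\|P_N\cdots P_1\|<1$.

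EXAMPLE 2.3.1. Let $t\in\mathbb R^N$ be nonconstant, and let $L_i\subseteq\mathbb R^2$ be the line with polar angle $\varepsilon t_i$, where $\varepsilon>0$ is small. Put
$$E_\sigma(t):=\sum_{j=2}^N(t_{\sigma(j)}-t_{\sigma(j-1)})^2.$$
Then $\cos\gamma_\sigma=\prod_{j=2}^N\cos\big(\varepsilon(t_{\sigma(j)}-t_{\sigma(j-1)})\big)$ and $\lambda=\min_\varphi\sum_i\sin^2(\varepsilon t_i-\varphi)$. Hence
$$\sin^2\gamma_\sigma=\varepsilon^2E_\sigma(t)+O(\varepsilon^4),\qquad\lambda=\varepsilon^2\sum_i(t_i-\bar t)^2+O(\varepsilon^4).$$

PROPOSITION 2.3.2. Let $G=(G_{ij})_{i,j=1}^N$ be a real symmetric positive definite matrix with $n\times n$ blocks and $G_{ii}=I$. Put
$$Y_\sigma:=G_{\sigma(N)\sigma(N-1)}\cdots G_{\sigma(2)\sigma(1)}.$$
Then there is a Euclidean tuple of $n$-dimensional subspaces of $\mathbb R^{Nn}$ such that, for every $\sigma$, we have $\cos\gamma_\sigma=\|Y_\sigma\|$ and $\rho_\sigma$ is the spectral radius of $G_{\sigma(1)\sigma(N)}Y_\sigma$.

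PROOF. The block columns $J_i$ of $G^{1/2}$ are isometries with $J_i^*J_j=G_{ij}$. Their ranges $L_i$ are linearly independent. Since $P_i=J_iJ_i^*$, we have $T_\sigma=J_{\sigma(N)}Y_\sigma J_{\sigma(1)}^*$, and both formulae follow. □

PROPOSITION 2.3.3. Each of the following operations on Euclidean tuples produces a Euclidean tuple.

(i) (direct sum) For $(L_i\oplus L_i')_i$, each of $\cos\gamma_\sigma$ and $\rho_\sigma$ is the maximum of its values for the two tuples.

(ii) (tensor product) For $(L_i\otimes L_i')_i$, each is the product of these values.

(iii) (damping) Given $s\in[0,1)$, one can multiply every $\cos\gamma_\sigma$ by $s^{N-1}$ and simultaneously every $\rho_\sigma$ by $s^N$.

PROOF. In (i) and (ii), the products of the projections are $T_\sigma\oplus T'_\sigma$ and $T_\sigma\otimes T'_\sigma$. For (iii), tensor with $N$ lines spanned by unit vectors whose pairwise inner products all equal $s$. □

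## 3. A quantity that does not depend on the order

**3.1. Comparison of $\lambda$ with the angle.**

PROPOSITION 3.1.1. For all $z_j\in L_j$ and $c\in H$,
$$\sin^2\gamma\,\|z_N\|^2\le4\cos^2\theta\sum_{j=1}^N\|z_j-c\|^2.$$

PROOF. We may assume $\gamma>0$ and $z_N\ne0$. Define
$$x:=(I-TT^*)^{-1}z_N,\qquad u_j:=A_jP_{j+1}\cdots P_Nx.$$
Applying (1) in the reverse order gives
$$\sum_j\|u_j\|^2=\|x\|^2-\|T^*x\|^2=\langle x,z_N\rangle\le\frac{\|z_N\|^2}{\sin^2\gamma}.\tag{2}$$
Let $W_0:=0$ and $W_j:=u_j+P_jW_{j-1}$. Then
$$A_jW_j=u_j,\qquad W_j-W_{j-1}=u_j-A_jW_{j-1}\in L_j^\perp.$$
Moreover, by telescoping,
$$W_N=\sum_jP_N\cdots P_{j+1}(I-P_j)P_{j+1}\cdots P_Nx=(I-TT^*)x=z_N.$$
In particular, $u_N=A_Nz_N=0$.

Now close the polygon: put $V_j:=W_j$ for $j<N$, $V_N:=0$, and $e_j:=V_j-V_{j-1}$. For $j<N$ we have $e_j\in L_j^\perp$, so $\langle V_j,e_j\rangle=\langle u_j,e_j\rangle$. For $j=N$ both sides vanish. Thus Proposition 2.1.2 applies.

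Since $\sum e_j=0$ and $e_N+z_N=W_N-W_{N-1}\in L_N^\perp$,
$$\sum_j\langle e_j,z_j-c\rangle=\langle e_N,z_N\rangle=-\|z_N\|^2.$$
The Cauchy–Schwarz inequality, Proposition 2.1.2, and (2) now yield
$$\|z_N\|^4\le4\cos^2\theta\,\frac{\|z_N\|^2}{\sin^2\gamma}\sum_j\|z_j-c\|^2.\qquad\square$$

THEOREM 3.1.2. For every order $\sigma$,
$$\frac{\mu\lambda}{1+\frac{N-1}N\mu\lambda}\ \le\ \sin^2\gamma_\sigma\ \le\ \frac{4\lambda\cos^2\theta}{1+\lambda/2}.$$

PROOF. It suffices to treat the natural order.

*Upper bound.* Fix a unit vector $x$. Put $\varepsilon_j:=d^2(x,L_j)$ and $\varepsilon:=\sum\varepsilon_j$. We show that $\sin^2\gamma\le4\varepsilon\cos^2\theta/(1+\varepsilon/2)$; the bound follows by letting $\varepsilon$ tend to $\lambda$.

Reversal preserves the angle, so we may assume $\varepsilon_N\le\varepsilon/2$. If $\varepsilon_N=1$, then $\varepsilon\ge2$ and the claim is trivial. Otherwise, apply Proposition 3.1.1 with
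$$c=sx,\qquad z_j=sP_jx\ \ (j<N),\qquad z_N=P_Nx/\|P_Nx\|.$$
Here
$$\sum_j\|z_j-c\|^2=1-2s\sqrt{1-\varepsilon_N}+s^2(1+\varepsilon-\varepsilon_N).$$
The minimum over $s\in\mathbb R$ is $\varepsilon/(1+\varepsilon-\varepsilon_N)$, which is at most $\varepsilon/(1+\varepsilon/2)$.

*Lower bound.* If $L_1=\{0\}$, then $\sin\gamma=1$, and the claim follows from $\mu\le1$ and $\lambda\le N$. Otherwise take a unit vector $y_1\in L_1$, and put $y_j:=P_jy_{j-1}$ and $s^2:=1-\|y_N\|^2$. The mean $\bar y$ satisfies
$$N\|\bar y\|^2=\sum_j\langle y_j,P_j\bar y\rangle\le\Big(\sum_j\|y_j\|^2\Big)^{1/2}\sqrt{N-\lambda}\,\|\bar y\|.$$
Therefore
$$\sum_j\|y_j-\bar y\|^2=\sum_j\|y_j\|^2-N\|\bar y\|^2\ge\frac\lambda N\sum_j\|y_j\|^2\ge\frac\lambda N\big(N-(N-1)s^2\big).$$
By (1) and Fact 2.1.1.(ii), $s^2\ge\mu\lambda\big(1-\frac{N-1}Ns^2\big)$. Rearrange, and note that the infimum of $s^2$ over $y_1$ is $\sin^2\gamma$. □

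REMARKS 3.1.3.

- Both leading constants are optimal for every $N$. Indeed, the quadratic form $E(t)$ has eigenvalues $4\sin^2(k\theta)$, $1\le k\le N-1$, on vectors of mean zero. The extreme ones are $\mu$ and $4\cos^2\theta$, and Example 2.3.1 applies.
- The decomposition $z_N=\sum(W_j-W_{j-1})$ in Proposition 3.1.1 is the one underlying the identity of Xu and Zikatanov [19]. The gain from $4$ to $4\cos^2\theta$ comes from Proposition 2.1.2.

**3.2. Comparison of $\lambda$ with the rate.**

PROPOSITION 3.2.1. After complexification, $\langle x-Tx,x\rangle\in S_\alpha$ for every $x\in L_N$.

PROOF. Put $x_0:=x_N:=x$, and $x_j:=P_jx_{j-1}$ for $1\le j<N$. Then $\langle x_j-x_{j-1},x_j\rangle=0$ for $1\le j<N$, while $\langle Tx,x\rangle=\langle x_{N-1},x\rangle$. Write $x_j=\sum_{k=0}^{N-1}\omega^{jk}\xi_k$, where $\omega:=e^{2\pi\mathrm i/N}$. We obtain
$$\langle x-Tx,x\rangle=\sum_{j=1}^N\langle x_j-x_{j-1},x_j\rangle=N\sum_k(1-\omega^{-k})\|\xi_k\|^2.$$
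Each $1-\omega^{-k}$ belongs to the convex cone $S_\alpha$, since $\alpha\pi/2=\pi/2-\pi/N$. □

THEOREM 3.2.2. Let $n\ge1$, and suppose some $L_i\cap L^\perp$ has dimension at most $n$. Then $1-\rho_\tau\le11n^\alpha\lambda$ for every order $\tau$.

PROOF. After a cyclic shift and relabeling, $\tau$ is the natural order and $\dim L_N\le n$. If $L_N=\{0\}$, then $\lambda\ge1$ and we are done. We may also assume $\delta:=1-\rho_\tau>0$.

Let $M$ be the restriction of $I-T$ to $L_N$. Its eigenvalues have modulus at least $\delta$. By Propositions 3.2.1 and 2.2.2, $\|M^{-1}\|\le5n^\alpha/\delta$.

Given a unit vector $v\in H$, put $x:=v+M^{-1}Tv$, so that $x-Tx=v$. The vectors $u_j:=A_jP_{j-1}\cdots P_1x\in L_j^\perp$ have sum $v$. By (1),
$$\sum_j\|u_j\|^2=\|x\|^2-\|x-v\|^2=2\langle x,v\rangle-1\le1+2\|M^{-1}\|\le11n^\alpha/\delta.$$
Hence
$$1=\Big(\sum_j\langle u_j,A_jv\rangle\Big)^2\le\frac{11n^\alpha}\delta\sum_jd^2(v,L_j).$$
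Take the infimum over $v$. □

REMARK 3.2.3. The use of numerical ranges for products of projections goes back to Delyon and Delyon [6]. Swartworth et al. [17] determined the union of these ranges for a given number of factors. Proposition 3.2.1 is an elementary estimate of the same kind.

## 4. A Gram matrix from the regular polygon

For Theorem 3.2.2 to be sharp, a product of projections must almost fix a vector while its spectrum stays far from $1$. We obtain such products from triangular Toeplitz matrices.

**4.1. The conformal map.** Let $\Pi$ be the convex hull of $1,\omega,\dots,\omega^{N-1}$. Its interior angles equal $\alpha\pi$, which is also the opening of $S_\alpha$.

FACT 4.1.1. (Schwarz–Christoffel; see [12, Chapter V]) For a suitable $c>0$, the function
$$\psi(z):=c\int_0^z(1-w^N)^{-2/N}\,dw$$
maps the open unit disc conformally onto the interior of $\Pi$. It extends to a homeomorphism of the closures, with $\psi(1)=1$.

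Clearly $\psi(0)=0$ and $\psi(\bar z)=\overline{\psi(z)}$. Near $1$ we have $|\psi'(w)|=O(|1-w|^{-2/N})$. Integrating along the segment from $z$ to $1$ gives
$$|1-\psi(z)|\le c_N|1-z|^\alpha\tag{3}$$
for $z$ near $1$ in the closed disc. After enlarging $c_N$, this holds on the whole closed disc.

**4.2. The matrix.**

PROPOSITION 4.2.1. There is a constant $D_N>0$ with the following property. For every $n\ge1$ there are a unit vector $x\in\mathbb R^n$ and a real symmetric positive semidefinite matrix $G=(G_{ij})_{i,j=1}^N$, with $n\times n$ blocks, such that:

(i) $G_{ii}=I$ and $\|G_{ij}\|\le1$ for all $i,j$.

(ii) $G_{21}=G_{32}=\cdots=G_{N,N-1}=G_{1N}$, and this matrix is nilpotent.

(iii) $\|G_{ij}x-x\|\le D_Nn^{-\alpha}$ for all $i,j$.

PROOF. *Step 1: the symbols.* If $|z|=1$, then $\psi(z)$ lies on an edge of $\Pi$. It therefore has a unique representation
$$\psi(z)=\sum_{k\bmod N}p_k(z)\omega^k,\qquad p_k(z)\ge0,\quad\sum_kp_k(z)=1.$$
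The functions $p_k$ are continuous, and $p_k(\bar z)=p_{-k}(z)$. For $m$ modulo $N$, define
$$f_m(z):=\sum_kp_k(z)\omega^{km}.$$
Then $f_0=1$, $f_1=\psi$, $f_{-m}=\overline{f_m}$, and $|f_m|\le1$. The Fourier coefficients of $f_m$ are real, because $f_m(\bar z)=\overline{f_m(z)}$. The matrix $(f_{i-j}(z))_{i,j}$ is positive semidefinite, being a convex combination of the matrices $(\omega^{ki}\overline{\omega^{kj}})_{i,j}$.

*Step 2: compression.* Work in $L^2$ of the unit circle with normalized measure. Let $G_{ij}$ be the compression of multiplication by $f_{i-j}$ to the polynomials of degree less than $n$, written in the basis $1,z,\dots,z^{n-1}$. By Step 1, $G$ is real, symmetric, and positive semidefinite, and (i) holds. Each block in (ii) has symbol $\psi$. It is strictly lower triangular, because $\psi$ is holomorphic in the disc and $\psi(0)=0$.

*Step 3: the almost fixed vector.* We have
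$$\operatorname{Re}(1-\psi(z))\ge\big(1-\cos(2\pi/N)\big)(1-p_0(z)),\qquad|f_m(z)-1|\le2(1-p_0(z)).$$
With (3), this gives $|f_m(z)-1|\le c_N'|1-z|^\alpha$ for every $m$.

Let $x$ be the polynomial $\sum_{j=1}^n\sin\big(\frac{j\pi}{n+1}\big)z^{j-1}$, normalized to have norm one. A direct calculation gives
$$\|(1-z)x\|=2\sin\frac{\pi}{2n+2}\le\frac\pi n.$$
By Jensen's inequality for the probability density $|x|^2$,
$$\|G_{ij}x-x\|\le c_N'\,\big\||1-z|^\alpha x\big\|\le c_N'\|(1-z)x\|^\alpha\le c_N'(\pi/n)^\alpha.\qquad\square$$

## 5. Main results

**5.1. Angles.** Let $K_N$ be the smallest constant such that
$$\sin\gamma_\sigma\le K_N\sin\gamma_\tau$$
for all $N$-tuples of closed subspaces of Hilbert spaces and all orders $\sigma,\tau$.

THEOREM 5.1.1.

(i) If $N$ is even, then $K_N=\cot\dfrac\pi{2N}$.

(ii) If $N$ is odd, then $\cot^2\dfrac\pi{2N}-\dfrac2N\cos^2\dfrac\pi{2N}\le K_N^2\le\cot^2\dfrac\pi{2N}$.

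(iii) $K_3=\dfrac{1+\sqrt5}2$.

All the lower bounds are approached by lines in $\mathbb R^2$.

PROOF. *Step 1: the upper bound for $N\ge4$.* We have $\frac{N-1}N\mu\le\frac12$. Indeed, the left side is $\frac34(2-\sqrt2)$ for $N=4$, and $\mu\le\pi^2/25$ for $N\ge5$. Using both halves of Theorem 3.1.2,
$$\sin^2\gamma_\sigma\le\frac{4\lambda\cos^2\theta}{1+\frac{N-1}N\mu\lambda}\le\cot^2\theta\,\sin^2\gamma_\tau.$$

*Step 2: the three set case.* Write $\phi:=(1+\sqrt5)/2$. Up to relabeling and reversal, the only nontrivial pair is $\tau=(1,2,3)$, $\sigma=(1,3,2)$. We may assume $L_1\ne\{0\}$. For a unit vector $y\in L_1$, put
$$h:=A_2y,\qquad g:=A_3P_2y.$$
Then $1-\|T_\tau y\|^2=\|h\|^2+\|g\|^2$. Also $A_3y=A_3h+g$ and $P_3y-P_2y=P_3h-g$. Since $P_2y\in L_2$,
$$\begin{aligned}1-\|T_\sigma y\|^2&=\|A_3y\|^2+d^2(P_3y,L_2)\\&\le\|A_3h+g\|^2+\|P_3h-g\|^2\\&=\|h\|^2+2\langle h,g\rangle+2\|g\|^2\le\phi^2(\|h\|^2+\|g\|^2).\end{aligned}$$
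The last step holds because $\phi^2$ is the largest eigenvalue of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$. Taking infima over $y$ gives $K_3\le\phi<\cot(\pi/6)$.

In Example 2.3.1, the choice $t=(0,1,1+\phi)$ gives $E_\sigma/E_\tau=(\phi^4+\phi^2)/(1+\phi^2)=\phi^2$. This proves (iii).

*Step 3: the lower bound for general $N$.* Let $p:=(N-1)/2$. Label the lines of Example 2.3.1 by $k=-p,-p+1,\dots,p$, and take $t_k:=\sin(2k\theta)$. For the increasing order $\tau$,
$$E_\tau=4\sin^2\theta\sum_{m=1}^{N-1}\sin^2(2m\theta)=2N\sin^2\theta.$$

To define $\sigma$, join $p$ to $-p$. For each label $k\ge1$, also join $k$ to $1-k$, and $-k$ to $k-1$. This gives a path through all labels if $N$ is even, and a cycle through all labels if $N$ is odd.

Along the first edge, $t$ changes by $2\cos\theta$. Along each of the two edges belonging to $k$, it changes by $2\cos\theta\sin((2k-1)\theta)$. The sum of the squared changes is therefore
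$$4\cos^2\theta\sum_m\sin^2(2m\theta)=2N\cos^2\theta,$$
where $m$ runs through $1,2,\dots,N-1$ for even $N$, and through $\frac12,\frac32,\dots,N-\frac12$ for odd $N$.

If $N$ is even, let $\sigma$ follow the path. Then $E_\sigma/E_\tau=\cot^2\theta$. If $N$ is odd, first delete the edge $\{0,1\}$, which contributes $\sin^2(2\theta)$. Then $E_\sigma/E_\tau=\cot^2\theta-\frac2N\cos^2\theta$. Let $\varepsilon\downarrow0$ in Example 2.3.1. □

**5.2. Rates under a dimension bound.** The hypothesis of the next theorem is a quantitative form of condition (i) in [3, Theorem 5.7.8]. The other subspaces may be infinite-dimensional.

THEOREM 5.2.1. Let $n\ge1$, and suppose some $L_i\cap L^\perp$ has dimension at most $n$. Then, for all orders $\sigma,\tau$,
$$1-\rho_\tau\le3N^2n^{1-2/N}(1-\cos\gamma_\sigma)\le3N^2n^{1-2/N}(1-\rho_\sigma).$$

PROOF. We may assume $\delta:=1-\rho_\tau>0$. Concavity of the sine on $[0,\pi/6]$ gives $\mu\ge9/N^2$. By Theorems 3.1.2 and 3.2.2,
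$$\frac1{\sin^2\gamma_\sigma}\le1+\frac1{\mu\lambda}\le\frac{N^2}9\Big(1+\frac{11n^\alpha}\delta\Big)\le\frac{4N^2n^\alpha}{3\delta}.$$
Now use $\sin^2\gamma_\sigma\le2(1-\cos\gamma_\sigma)$ and $\rho_\sigma\le\cos\gamma_\sigma$. □

The exponent cannot be lowered, even if the order $\tau$ is required to terminate after finitely many sweeps.

THEOREM 5.2.2. (optimality of the exponent) For every $N\ge3$ there is a constant $B_N$ such that the following hold for each $n\ge1$ and each order $\tau$.

(i) There is a Euclidean tuple of $n$-dimensional subspaces of $\mathbb R^{Nn}$ for which $T_\tau$ is nilpotent and
$$\cos\gamma_\sigma\ge1-B_Nn^{-(1-2/N)}\quad\text{for every order }\sigma.$$

(ii) If $N\geq4$ and $\sigma$ is not equivalent to $\tau$, then there is a Euclidean tuple of $n$-dimensional subspaces of $\mathbb R^{Nn}$ for which $T_\tau$ is nilpotent and
$$\rho_\sigma\ge1-B_Nn^{-(1-2/N)}.$$

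PROOF. Relabel so that $\tau$ is the natural order. Take $G$ and $x$ from Proposition 4.2.1, put $\delta:=D_Nn^{-\alpha}$, and form $Y_\sigma$ from $G$ as in Proposition 2.3.2. The blocks of $G$ are contractions, so a product of $m$ blocks moves $x$ by at most $m\delta$. We show that $B_N:=3N^2D_N$ works.

(i): Apply Proposition 2.3.2 to $(G+\delta I)/(1+\delta)$. By Proposition 4.2.1.(ii), $\rho_\tau=0$, so $T_\tau$ is nilpotent. For every $\sigma$,
$$\cos\gamma_\sigma\ge(1+\delta)^{-(N-1)}\|Y_\sigma x\|\ge1-2N\delta.$$

(ii): If $N\delta>1/2$, then the required bound is negative and mutually orthogonal subspaces suffice. So assume $N\delta\le1/2$.

Some two indices $a,b$ are cyclic neighbours in $\sigma$ but not in $\tau$. After a cyclic shift of $\sigma$, we have $a=\sigma(1)$ and $b=\sigma(N)$. Put $y:=Y_\sigma x$. Then $\|y\|\ge1/2$ and $\|x-G_{ab}y\|\le N\delta$. Hence the matrix
$$F:=\frac{(x-G_{ab}y)\,y^*}{\|y\|^2}$$
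satisfies
$$\|F\|\le2N\delta,\qquad(G_{ab}+F)Y_\sigma x=x.\tag{4}$$

Add $F$ to the block $G_{ab}$ and $F^*$ to the block $G_{ba}$, and call the result $\tilde G$. Then $\tilde G\ge-2N\delta I$. With $\eta:=3N\delta$, the matrix $(\tilde G+\eta I)/(1+\eta)$ is positive definite and has identity diagonal blocks. Apply Proposition 2.3.2 to it.

The two modified blocks do not occur in the cyclic product for $\tau$, so $T_\tau$ is nilpotent. They do not occur in $Y_\sigma$ either. By (4), the cyclic product for $\sigma$ has the eigenvalue $(1+\eta)^{-N}$. Therefore
$$\rho_\sigma\ge(1+\eta)^{-N}\ge1-3N^2\delta.\qquad\square$$

REMARKS 5.2.3.

- Taking $\sigma=\tau$, we see that the supremum of $(1-\rho)/(1-\cos\gamma)$ under the dimension bound has exact order $n^{1-2/N}$ for fixed $N$. For three subspaces this is $n^{1/3}$. For two subspaces the ratio is at most $2$, by [11].
- The examples lie in $\mathbb R^{Nn}$. For fixed $N$, the exponent is thus also optimal in terms of the dimension of $H$.
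- Part (ii) exploits the sensitivity of the eigenvalues of nonnormal Toeplitz matrices to small perturbations, a phenomenon treated at length by Trefethen and Embree [18]. The perturbation is placed in a block that only one of the two orders uses.

**5.3. Rates in general.**

THEOREM 5.3.1. Let $N\ge3$. Suppose numbers $r_\sigma\in[0,1)$ are constant on equivalence classes, and numbers $a_\sigma\in[N,N+1]$ are invariant under reversal. Then for every sufficiently small $\varepsilon>0$ there is a Euclidean tuple with
$$\rho_\sigma=r_\sigma\quad\text{and}\quad\cos\gamma_\sigma=e^{-\varepsilon a_\sigma}\qquad\text{for every order }\sigma.$$
In particular, the given rates are compatible with every ranking of the $N!/2$ angles, ties allowed.

PROOF. We use the operations of Proposition 2.3.3.

*Step 1: the rates.* If $N=3$, there is only one class, and the lines from the proof of Proposition 2.3.3.(iii) realize its rate.

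Let $N\ge4$, and fix a class $\sigma$. For each other class $\tau$, Theorem 5.2.2.(ii) provides a tuple with $\rho_\tau=0$ and $\rho_\sigma$ as close to $1$ as we wish. We can thus arrange that the tensor product of these tuples has $\rho_\sigma>r_\sigma$, while all other classes have rate $0$. Damp it so that $\rho_\sigma=r_\sigma$, and take the direct sum over all classes $\sigma$.

In either case we obtain a Euclidean tuple $\mathcal R$ with the prescribed rates. Its cosines are all smaller than $e^{-\varepsilon(N+1)}$ once $\varepsilon$ is small enough.

*Step 2: tuples with small angles and all rates zero.* Take three subspaces from Theorem 5.2.2.(i), and append $N-3$ copies of the ambient space. All orders of three subspaces are equivalent, so every rate of the resulting tuple $\mathcal Z$ is $0$. Its cosines can all be made arbitrarily close to $1$.

*Step 3: the angles.* Fix an order $\sigma$, and define $t_{\sigma(j)}:=j$. Then $E_\sigma(t)=N-1$. If $\tau$ is neither $\sigma$ nor its reversal, then some step of $\tau$ changes $t$ by at least $2$, so $E_\tau(t)\ge N+2$.

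The lines with polar angles $\sqrt{2\varepsilon}\,t_i$ satisfy $-\log\cos\gamma_\tau=\varepsilon E_\tau(t)+O(\varepsilon^2)$ for every $\tau$. For small $\varepsilon$ we thus have
$$\cos\gamma_\sigma>e^{-\varepsilon N},\qquad\cos\gamma_\tau<e^{-\varepsilon(N+1)}$$
for all $\tau$ other than $\sigma$ and its reversal. Tensoring with a suitable $\mathcal Z$ preserves these inequalities and makes all rates $0$. Now damp so that $\cos\gamma_\sigma=e^{-\varepsilon a_\sigma}$, and call the result $\mathcal A_\sigma$.

The direct sum of $\mathcal R$ and all the $\mathcal A_\sigma$ has the required rates and angles. □

COROLLARY 5.3.2. For $N\ge3$, the vectors of rates $(\rho_\sigma)$, indexed by equivalence classes, that arise from $N$ closed subspaces of a Hilbert space form exactly the set
$$[0,1)^{(N-1)!/2}\cup\{(1,\dots,1)\}.$$

PROOF. If $\lambda>0$, then all rates are smaller than $1$ by Theorem 3.1.2. If $\lambda=0$, then the inequality $\|x-T_\sigma x\|\le\sum_id(x,L_i)$ shows that $1$ is an approximate eigenvalue of every $T_\sigma$, so all rates equal $1$. (This dichotomy is known; see [2].)

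The second case occurs for two subspaces with angle zero, as in [3, Example 5.7.18], together with $N-2$ copies of $H$. All vectors in $[0,1)^{(N-1)!/2}$ occur by Theorem 5.3.1. □

REMARKS 5.3.3.

- For $N\ge4$, the angle need not identify a good order. An order with the largest angle can have a rate arbitrarily close to $1$, while every inequivalent order terminates after finitely many sweeps.
- By Fact 1.1.1, the rates in all our examples are unchanged when the subspaces are translated. The results therefore also apply to inconsistent affine constraints.

**5.4. Two remaining questions.**

OPEN PROBLEM 5.4.1. Find $K_N$ for odd $N\ge5$. Theorem 5.1.1 confines it to an interval of length $O(N^{-2})$. Is it always approached by lines in the plane?

OPEN PROBLEM 5.4.2. Theorem 5.2.1 is optimal in $n$ for each fixed $N$. What is the optimal joint dependence on $n$ and $N$?
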